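# Local Tests Certify Global Hierarchical Structure in Stochastic Blockmodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical stochastic blockmodels reduce the complexity of a network model by tying connection probabilities together along a tree. In data these ties hold only approximately, and the probabilities need not be monotone along the tree. We ask whether a $K$-block model must be approximately hierarchical when every small set of its blocks is, each set with its own tree. For trees with at most $k$ children per node, we show that sets of $k+2$ blocks suffice. If each can be fitted with error $\delta$, then for any block sizes there is one tree on all the blocks in which every class of tied parameters has standard deviation $O_k(\delta)$, independently of $K$. The largest error is $O_k(\delta\log K)$, or $O_k(\delta\log\log K)$ after any fixed fraction of the blocks is discarded, and both orders are optimal. These results extend tree approximation in the sense of Gromov to hierarchies that are neither binary nor assortative. We derive consequences for repeated motifs and for goodness-of-fit testing with an unknown tree.

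## 1 Introduction

Networks in neuroscience, biology and the social sciences often have communities nested inside larger communities. The hierarchical stochastic blockmodel (HSBM) expresses this by arranging blocks in a tree and assigning one connection probability to each pair of sibling groups (Clauset et al., 2008; Lyzinski et al., 2017). Al-Qadhi, Levin and Lyzinski (2025) add repeated motifs to this model and test the resulting ties among parameters, with the tree given. They show that small variations within a tied class defeat the global likelihood ratio test, and they recommend local tests instead. They also report that their connectome data are neither assortative nor disassortative.

Their findings suggest a question. Suppose that an analyst has an atlas of brain regions but no tree. She examines the regions four at a time, and each time finds a binary tree that fits up to a small error. The trees need not agree, because small errors can make several trees fit equally well. May she conclude that one tree fits the whole atlas? Or can the discrepancies accumulate as the atlas becomes finer?

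We answer this question for every bound on the branching of the tree. Measured by the variance within each tied class, the errors do not accumulate with the number of blocks. Measured by the worst entry, they accumulate logarithmically.

### 1.1 Local characterizations of exact hierarchies

Without errors, the question belongs to the theory of modular decomposition (Gallai, 1967). Arrays that fit a binary tree exactly are called symbolic ultrametrics, and they are characterized by conditions on four points (Böcker and Dress, 1998; see also Gurvich, 2009). For trees with at most $k$ children per node, a characterization on $k+2$ points follows from a theorem of Ehrenfeucht and Rozenberg (1990).

These results treat entries as colors, which are either equal or different. One can apply them to real entries by merging nearby values, but this loses a factor of order $K^2$ (Lemma A.3). We know of no earlier stability theorem that improves on this loss without a monotonicity assumption.

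### 1.2 Approximate hierarchies under assortativity

More is known when $B_{xz}\ge\min(B_{xy},B_{yz})-\delta$ for all triples, which is an approximate form of assortativity. The tree approximation lemma of Gromov (1987) then gives a tree with uniform error $O(\delta\log K)$. Abraham, Bartal and Neiman (2007) embed any finite metric in an ultrametric so that, for every $\epsilon$, all but an $\epsilon$ fraction of the pairs have distortion $O(\epsilon^{-1/2})$. After taking logarithms, their construction essentially gives the assortative case of our Theorem 3.2. Chatterjee and Sloman (2021) and Yim (2026) obtain dimension-free bounds when the inequality above holds only on average.

In these works, the order of the entries shows which pairs separate near the root. In a general HSBM it does not. The same value can occur at many depths, and a node can carry an arbitrary $k\times k$ matrix. Our main contribution is a way to find the top of the hierarchy in this situation (Lemma 3.3). The remaining steps use standard ideas from metric embedding, which we credit where they appear.

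## 2 Background and Setup

### 2.1 Stochastic blockmodels

A stochastic blockmodel (SBM) has $K\ge2$ blocks, a vector $\pi$ of positive block proportions, and a symmetric matrix $B$. Given the memberships, vertices in blocks $x$ and $y$ are joined independently with probability $B_{xy}$. A hierarchy does not constrain the diagonal of $B$, so we regard $B$ as a function on pairs $e=\{x,y\}$ of distinct blocks.

We allow its values to lie in any metric space $(\mathcal P,d)$. The basic case is $[0,1]$ with $d(p,q)=|p-q|$. The metric $|\log p-\log q|$ on $(0,1]$ measures relative errors, as is natural for sparse graphs. Taking $\mathcal P=[0,1]^N$ describes $N$ graphs that share a tree but have their own parameters. None of our constants depends on $\mathcal P$.

### 2.2 Hierarchies and tied parameters

Throughout, we fix an integer $k\ge2$.

**Definition 2.1 (Hierarchy).** A *hierarchy* on $S\subseteq[K]$ is a rooted tree $T$ with leaf set $S$ in which every internal node has between $2$ and $k$ children. Two siblings with leaf sets $L$ and $R$ define the *class* $\gamma=\{\{x,y\}:x\in L,\ y\in R\}$. The classes form a partition $\Gamma_T$ of the pairs in $S$.

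Thus $B$ is the matrix of an HSBM with tree $T$ exactly when it is constant on each class. There is no restriction on the depth of $T$ or on the order of the constants.

**Definition 2.2 (Errors of fit).** The *uniform error* of a set $S$ and the *local error* at size $s$ are
$$h(S)=\min_T\ \max_{\gamma\in\Gamma_T}\ \max_{e,e'\in\gamma}d(B_e,B_{e'}),\qquad \delta_s=\max_{|S|\le s}h(S),$$
where $T$ ranges over hierarchies on $S$, and $h(S)=0$ if $|S|\le1$. Let $\mathbb P_\gamma$ draw $e=\{x,y\}\in\gamma$ with probability proportional to $\pi_x\pi_y$. The *within-class error* is
$$\sigma(\pi)=\min_T\ \max_{\gamma\in\Gamma_T}\ \inf_{a\in\mathcal P}\big(\mathbb E_\gamma\, d(B_e,a)^2\big)^{1/2},$$
where $T$ ranges over hierarchies on $[K]$.

A hierarchy restricts to a subset by deleting the other leaves and suppressing nodes with one child. Hence $h$ is monotone under inclusion.

For real entries, $\sigma(\pi)$ is the largest standard deviation of a class under the best tree. Within-class variances also underlie the tolerant null hypothesis of Al-Qadhi et al. (2025). Here every class must fit, however few vertex pairs it contains.

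### 2.3 Repeated motifs

**Definition 2.3 (Library).** A *library* is a set of symmetric $k\times k$ arrays, called *motifs*. A *labeling* of a hierarchy assigns to each internal node a motif and an injection of its children into $[k]$. This gives each class $\gamma$ a motif entry $B^{(0)}_\gamma$. The library *$\eta$-fits* $S$ if some labeled hierarchy on $S$ has $d(B_e,B^{(0)}_\gamma)\le\eta$ for all classes $\gamma$ and all $e\in\gamma$.

**Remark 2.4.** Al-Qadhi et al. (2025) repeat entire submodels at one level of the tree. Definition 2.3 repeats the communication matrices of nodes at any level and permits partial copies, so that the property passes to subsets of blocks. It does not tie diagonal entries or block proportions.

## 3 Main Results

Our first result says that the within-class error, at the least favorable block sizes, is determined up to a constant by sets of $k+2$ blocks.

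**Theorem 3.1.** *For every $K$ and every $B$,*
$$\frac{\delta_{k+2}}{k+2}\ \le\ \sup_\pi\sigma(\pi)\ \le\ 169\,k^9\,\delta_{k+2}.$$

The upper bound follows from a tail bound, whose constant improves when larger sets are examined. Put $c_{k,s}=1$ if $s\ge5k^4$, and $c_{k,s}=13k^8$ otherwise.

**Theorem 3.2.** *Let $s\ge k+2$ and $\delta=c_{k,s}\delta_s$. For every $\pi$ there are a hierarchy $T$ on $[K]$ and parameters $B^{(0)}_\gamma\in\mathcal P$ such that, for all $\gamma\in\Gamma_T$ and $t\ge0$,*
$$\mathbb P_\gamma\Big(d(B_e,B^{(0)}_\gamma)>(12k+2t)\delta\Big)\le s^{-t},\qquad \max_{e\in\gamma}d(B_e,B^{(0)}_\gamma)\le(12k+2\log_sK)\,\delta .$$
*Moreover, $\big(\mathbb E_\gamma\,d(B_e,B^{(0)}_\gamma)^2\big)^{1/2}\le13k\delta$.*

Both theorems are proved in Appendix C. The tree is built from the root down using the following lemma, which is proved in Appendix B.

**Lemma 3.3.** *Let $s\ge5k^4$, and let $\delta>0$ satisfy $\delta\ge\delta_s$. Every $V\subseteq[K]$ with $|V|\ge2$ has at least one of the following properties.*

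*(a) $V$ has a partition into at least $2$ and at most $k$ parts such that the entries between any two given parts form a set of diameter at most $2k\delta$.*

*(b) There are $a\in\mathcal P$ and $f:V\to[0,1]$, attaining both $0$ and $1$, such that*
$$d(B_{xy},a)\le\Big(10k+1+2\log_s\frac1{|f(x)-f(y)|}\Big)\delta\qquad\text{whenever }f(x)\ne f(y).\tag{1}$$

In case (a) there is a clean split at the root. In case (b) there may be none, but the blocks can be placed on a line so that well-separated blocks connect with nearly the same value $a$.

### 3.1 Uniform error

We next determine the loss in the worst entry when some blocks may be set aside. Let
$$h_\epsilon=\min\{h(S):|S|\ge(1-\epsilon)K\}.$$

**Theorem 3.4.** *Let $K,s\ge k+2$ and $\frac1{2K}\le\epsilon\le\frac12$, and put $\Lambda=\log_s(\epsilon^{-1}\log_2K)$.*

*(i) Every $B$ satisfies $h_\epsilon\le(24k+8\Lambda)\,c_{k,s}\,\delta_s$.*

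*(ii) There are $\delta>0$ and a matrix $B$ with entries in $[0,1]$ such that $\delta_s\le\delta$ and $h_\epsilon\ge(\Lambda/3-2)\,\delta$.*

For fixed $k$, the two bounds agree up to a constant factor as soon as $\Lambda\ge7$, jointly in $K$, $s$ and $\epsilon$. At $\epsilon=1/(2K)$ no block can be discarded, and the loss has order $\log K/\log s$. For fixed $\epsilon$ it has order $\log\log K/\log s$. A proof is given in Appendix D.

### 3.2 Repeated motifs and local testing

The number of motifs can also be certified locally. The next two results are proved in Appendix E.

**Theorem 3.5.** *Let $M\ge1$, $\eta>0$ and $s=k^2(Mk^2)^{k^2}$. Suppose that every set of at most $s$ blocks is $\eta$-fitted by a library of at most $M$ motifs, which may depend on the set. Then there is one library of at most $M$ motifs such that, for every $\pi$, some hierarchy on $[K]$ labeled from it satisfies*
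$$\max_\gamma\big(\mathbb E_\gamma\,d(B_e,B^{(0)}_\gamma)^2\big)^{1/2}\le54k\eta .$$

Now suppose that we observe one graph with known memberships, and let $d(p,q)=|p-q|$. Let $n_{**}$ be the least number of vertex pairs between two blocks. Write $\widehat h(S)$ for the uniform error computed from the observed edge densities $\widehat B$.

**Corollary 3.6.** *Fix $\eta\ge0$ and $\alpha\in(0,1)$, and let $u=\sqrt{\ln(K^2/\alpha)/(2n_{**})}$. Reject if $\widehat h(S)>\eta+2u$ for some set $S$ of at most $k+2$ blocks. If $h([K])\le\eta$, the test rejects with probability at most $\alpha$. If $\sigma(\pi)>169k^9(\eta+4u)$ for some $\pi$, it rejects with probability at least $1-\alpha$.*

## 4 Examples

**Sets of $k+1$ blocks do not always suffice.** Let $k=2$, and let $B$ be the adjacency matrix of a path on four blocks. Every triple has two equal entries, so $\delta_3=0$. No binary tree fits all four blocks exactly, so $\delta_4=1$.

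**Errors can accumulate.** Let $\rho$ be an integer-valued metric on $[K]$, and put
$$B_{xy}=1-\delta\log_s\rho(x,y),\tag{2}$$
with $\delta>0$ small enough that the entries lie in $[0,1]$. Then $\delta_s\le\delta$. To see this, take a set $S$ with $2\le|S|\le s$ and diameter $D=\rho(v,v')$, where $v,v'\in S$. The values of $\rho(v,\cdot)$ on $S$ have a gap of length at least $D/s$. Splitting $S$ at this gap gives a class whose distances lie in $[D/s,D]$, and we recurse on both sides. Appendix D proves Theorem 3.4(ii) by taking $\rho$ from a path and from a hypercube.

**An exact local characterization need not be stable.** Suppose that every triple of blocks has two equal entries. By a theorem of Gallai (1967), $B$ then fits a tree exactly, with unbounded branching but only two values at each node.

Now let $K\ge4$ and $B_{i,i+1}=i/(2K)$, and let all other entries equal $1$. Every triple has two entries within $1/(2K)$ of each other. A path on at least four vertices has no nontrivial module (Appendix A), so every tree other than the star ties an entry below $1/2$ to an entry equal to $1$. The star must use two values to approximate three entries that are pairwise at least $1/4$ apart. Every fit of Gallai's form therefore misses some entry by at least $1/8$. Here the loss in the worst entry is linear in $K$, in contrast with Theorem 3.4.

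## 5 Discussion and Conclusion

With bounded branching, approximate hierarchical structure is a local property of a blockmodel. No assortativity, separation between parameters, balance of block sizes or bound on depth is needed. Passing from local to global fit costs a constant factor in within-class standard deviation, a factor $\log\log K$ in the worst entry on most blocks, and a factor $\log K$ in the worst entry overall.

Our constants are large, so Corollary 3.6 describes rates and is not a practical calibration. The best dependence on $k$ remains open, as does the least $s$ for which Theorem 3.5 holds. We have also taken the blocks as given. A natural next step is to study local tests when the memberships must be estimated.

# Appendix

## A Supporting results

Suppose that the pairs in a finite set $S$ are colored. A subset $U$ is a *module* if each $z\in S\setminus U$ is joined to all of $U$ in one color. It is *nontrivial* if $1<|U|<|S|$. The set $S$ is *prime* if $|S|\ge3$ and it has no nontrivial module. A standard example is a path on at least four vertices, with pairs colored as edges or non-edges. We use two published results.

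**Theorem A.1** (Ehrenfeucht and Rozenberg, 1990). *A prime set of size $n\ge5$ contains a prime set of size $n-1$ or $n-2$.*

**Theorem A.2** (Chvátal and Lovász, 1974). *Every finite loopless digraph has a semi-kernel, that is, a set spanning no arc from which every vertex can be reached in at most two steps.*

**Lemma A.3.** *For $s\ge k+2$, we have $\delta_s\le\binom s2\delta_{k+2}$.*

*Proof.* Let $|S|\le s$. Link two pairs $e,e'$ in $S$ if $d(B_e,B_{e'})\le\delta_{k+2}$, and color each pair by its connected component. The entries of one color have diameter at most $\binom s2\delta_{k+2}$. It therefore suffices to find a hierarchy on $S$ with monochromatic classes.

A subset of size $k+1$ or $k+2$ has such a hierarchy by the definition of $\delta_{k+2}$. Some child of its root has at least two leaves, and these form a nontrivial module. So no subset of either size is prime. By Theorem A.1, no subset of size greater than $k$ is prime.

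We now induct on the size of $S'\subseteq S$. If $|S'|\le k$, use a star. Otherwise take a nontrivial module $U$ of $S'$ and a point $x\in U$. In a hierarchy for $(S'\setminus U)\cup\{x\}$, replace the leaf $x$ by a hierarchy for $U$. All classes remain monochromatic. ∎

Call $U\subseteq S$ an *$\eta$-module of $S$* if $d(B_{zw},B_{zw'})\le\eta$ for all $w,w'\in U$ and $z\in S\setminus U$. The following facts are immediate.

- If $U$ is an $\eta$-module of $S$ and $S'\subseteq S$, then $U\cap S'$ is an $\eta$-module of $S'$.
- If an $\eta$-module and an $\eta'$-module intersect, their union is an $(\eta+\eta')$-module.
- If the entries in each class of a hierarchy have diameter at most $\eta$, then the leaf set of every node is an $\eta$-module.

## B Proof of Lemma 3.3

Fix $v\in V$ and put $r=2k\delta$. Define a digraph on $V\setminus\{v\}$ by placing an arc between distinct blocks according to the rule
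$$y\to z\quad\Longleftrightarrow\quad d(B_{yz},B_{vz})>r .$$
An $r$-module containing $v$ and $y$ must then contain $z$. This is a thresholded form of the forcing graph of Ehrenfeucht et al. (1994). If there is no arc between $y$ and $z$ in either direction, then
$$d(B_{vy},B_{vz})\le2r.\tag{3}$$

### B.1 Finding the top of the hierarchy

The next lemma combines Theorem A.2 with an exchange argument of the kind used to find kings in multipartite tournaments (Petrovic and Thomassen, 1991).

**Lemma B.1.** *There are $x\in V\setminus\{v\}$ and $a\in\mathcal P$ such that every $z\ne v$ not reachable from $x$ within five steps satisfies $d(B_{vz},a)\le4r$.*

*Proof.* Let $Q$ be a semi-kernel, choose $q_0\in Q$, and put $a=B_{vq_0}$. By (3), $d(B_{vq},a)\le2r$ for all $q\in Q$. Let $F=\{z\ne v:d(B_{vz},a)>4r\}$. If $F$ is empty, any $x$ will do.

Otherwise let $Q'$ be a semi-kernel of the digraph induced on $F$. The sets $Q$ and $Q'$ are disjoint, and by (3) there is an arc in some direction between each point of $Q$ and each point of $Q'$. For $p\in Q$, put $N(p)=\{w\in Q':p\to w\}$. Choose $q\in Q$ with $|N(q)|$ largest. If $N(q)=Q'$, then $x=q$ reaches all of $F$ within three steps.

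If not, choose $x\in Q'\setminus N(q)$, so that $x\to q$. Consider any $p\in Q$. If $x\notin N(p)$, then $x\to p$. If $x\in N(p)$, the choice of $q$ gives some $w\in N(q)\setminus N(p)$, and then $x\to q\to w\to p$. So $x$ reaches all of $Q$ within three steps and every vertex within five. ∎

Fix such $x$ and $a$. Let $R_j$ consist of $v$ and the blocks reachable from $x$ within $j$ steps. We show that (a) holds if $R_{k+5}=V$, and that (b) holds otherwise.

### B.2 The case $R_{k+5}=V$

For each $y\notin\{v,x\}$, fix a directed path from $x$ to $y$ with at most $k+5$ arcs, and let $P_y$ be its set of vertices other than $x$. Put $P_v=P_x=\emptyset$. We will use the following observation.

$(*)$ *Let $S\supseteq\{v,x\}\cup P_y$, and let $U\subseteq S$ contain $v$ and $x$. If $d(B_{zw},B_{zv})\le r$ for all $w\in U$ and $z\in S\setminus U$, then $y\in U$.*

Indeed, no arc leads from $U$ to $S\setminus U$, so the path to $y$ stays in $U$.

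For $m\ge0$, define a graph $H_m$ on $V$ as follows. Distinct $y,y'$ are adjacent if, for every $W\subseteq V$ with $|W|\le m$, the set $W\cup\{v,x,y,y'\}$ has a $\delta$-module that contains $y$ and $y'$ but not both $v$ and $x$. Clearly $H_{m+1}\subseteq H_m$. Put
$$m_0=(2k-2)(k+5),\qquad m_1=m_0+k-1 .$$

**Step 1: if $m\le m_1$, then $H_m$ has no independent set of size $k+1$.** Suppose that $y_0,\dots,y_k$ are independent. For each $i<j$, choose a set $W_{ij}$ witnessing that $y_i$ and $y_j$ are not adjacent. Let $S$ be the union of $\{v,x\}$, the sets $P_{y_i}$ and the sets $W_{ij}$. Then
$$|S|\le2+(k+1)(k+5)+\tbinom{k+1}2m_1=k^4+\tfrac{11}2k^3+\tfrac12k+7\le5k^4 .$$
So $S$ has a hierarchy whose classes have diameter at most $\delta$.

The leaves below the lowest common ancestor of $v$ and $x$ form a $\delta$-module, which contains every $y_i$ by $(*)$. This node has at most $k$ children, so some $y_i$ and $y_j$ lie below the same child. The leaves of that child form a $\delta$-module that does not contain both $v$ and $x$. Restricting it to $W_{ij}\cup\{v,x,y_i,y_j\}$ contradicts the choice of $W_{ij}$.

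It follows that the independence numbers $\alpha_1,\alpha_2,\dots$ of the components of $H_m$ sum to at most $k$. The $i$th component has graph diameter at most $2\alpha_i-1$, because alternate vertices of a shortest path are independent.

**Step 2: if $m_0\le m\le m_1$, then $v$ and $x$ lie in different components of $H_m$.** Otherwise there is a path $v=y_0,\dots,y_\ell=x$ in $H_m$ with $\ell\le2k-1$. The set $W=\bigcup_iP_{y_i}$ has size at most $m_0$, and $S=W\cup\{v,x\}$ contains every $y_i$. For each $i\ge1$, choose a $\delta$-module $U_i$ of $S$ that contains $y_{i-1}$ and $y_i$ but not both $v$ and $x$.

Let $i$ be the first index with $x\in U_i$. Since $v\in U_1$, we have $i\ge2$. Put $Y=U_1\cup\dots\cup U_{i-1}$ and $Z=U_i$. Then $Y$ is an $(i-1)\delta$-module, $Z$ is a $\delta$-module, and
$$v\in Y\setminus Z,\qquad x\in Z\setminus Y,\qquad y_{i-1}\in Y\cap Z .$$

We check that the symmetric difference $U=Y\triangle Z$ satisfies the hypothesis of $(*)$. Let $w\in U$ and $z\in S\setminus U$.

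- If $z\notin Y\cup Z$, then $d(B_{zw},B_{zv})\le i\delta$, since $Y\cup Z$ is an $i\delta$-module.
- If $z\in Y\cap Z$ and $w\in Z\setminus Y$, then
$$d(B_{zw},B_{zv})\le d(B_{zw},B_{vw})+d(B_{vw},B_{vz})\le(i-1)\delta+\delta .$$
- If $z\in Y\cap Z$ and $w\in Y\setminus Z$, then
$$d(B_{zw},B_{zv})\le d(B_{zw},B_{xw})+d(B_{xw},B_{xv})+d(B_{xv},B_{zv})\le\delta+(i-1)\delta+\delta .$$

Each bound is at most $2k\delta=r$. So $(*)$ gives $y_{i-1}\in U$, a contradiction.

**Step 3: the partition.** As $m$ runs through the $k$ values $m_0,\dots,m_1$, the partition into components can only become finer, and it always has between $2$ and $k$ parts. Hence $H_m$ and $H_{m-1}$ have the same components for some $m$ with $m_0<m\le m_1$.

Let $yy'$ be an edge of $H_m$, and suppose that $z\notin\{y,y'\}$ satisfies $d(B_{zy},B_{zy'})>\delta$. Given $W$ with $|W|\le m-1$, apply the definition of $H_m$ to $W\cup\{z\}$. The resulting module must contain $z$. Restricting it to $W\cup\{v,x,y,z\}$ shows that $yz$ is an edge of $H_{m-1}$. So $z$ lies in the component of $y$.

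Consequently, if $z$ lies outside the $i$th component, then $B_{zy}$ changes by at most $\delta$ as $y$ moves along an edge of that component. The component is therefore a $(2\alpha_i-1)\delta$-module of $V$. The entries between components $i$ and $j$ have diameter at most $(2\alpha_i+2\alpha_j-2)\delta\le2k\delta$, which proves (a).

### B.3 The case $R_{k+5}\ne V$

Fix $z\notin R_{k+5}$ and put $g(e)=d(B_e,a)$. In this subsection, paths are taken in the complete graph on $V$. For $y\ne y'$, define
$$\psi(y,y')=\max\Big\{\min_{e\in P}g(e):\ P\text{ is a path from }y\text{ to }y'\text{ with at most }k\text{ edges}\Big\},$$
and let $\psi(y,y)=\infty$.

**Step 1: $\psi(v,z)\le10k\delta$.** Let $v=w_0,\dots,w_\ell=z$ be a path with $\ell\le k$. Let $i$ be the least index with $w_i\notin R_{5+i}$. It exists and is positive, and $w_{i-1}\in R_{4+i}$. Either $w_{i-1}=v$ or there is no arc $w_{i-1}\to w_i$. In both cases $d(B_{w_{i-1}w_i},B_{vw_i})\le r$. Lemma B.1 gives $d(B_{vw_i},a)\le4r$. So the edge $w_{i-1}w_i$ has $g\le5r=10k\delta$.

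**Step 2: if $qk+1\le s$, then**
$$\psi(y_0,y_q)\ge\min_{1\le i\le q}\psi(y_{i-1},y_i)-\delta\qquad\text{for all }y_0,\dots,y_q\in V.\tag{4}$$
Assume $y_0\ne y_q$, and call the minimum $b$. Concatenating optimal paths gives a walk from $y_0$ to $y_q$ on at most $s$ blocks, with $g\ge b$ on each edge. Take a hierarchy on these blocks whose classes have diameter at most $\delta$. Let $G$ be the union of the classes that contain an edge of the walk. Every edge of $G$ has $g\ge b-\delta$.

A shortest path from $y_0$ to $y_q$ in $G$ is induced. Suppose that it has more than $k$ edges, and restrict the hierarchy to its vertices. Some child of the root has at least two leaves. Since $G$ is a union of classes, these leaves form a nontrivial module of the path. But the path has at least four vertices and is therefore prime. So it has at most $k$ edges, and (4) follows.

**Step 3: the function $f$.** We use the chaining argument of Frink (1937). Let $\beta=\lfloor s/(2k)\rfloor$. Since $s\ge16k^2$, we have $\beta\ge s/(4k)\ge\sqrt s$. Give each edge $e$ the length $\beta^{-g(e)/\delta}$, let $\rho$ be the resulting shortest-path metric, and put $\phi=\beta^{-\psi/\delta}$.

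We claim that $\phi(y,y')\le\beta\omega$ whenever a path of total length $\omega$ joins $y$ to $y'$. We induct on the number of edges. The value of $\phi$ on a single edge is at most the length of that edge, which settles the base case.

For a longer path, lay it along $[0,\omega]$ and mark an edge containing each point $j\omega/\beta$, for $1\le j<\beta$. Removing the marked edges leaves at most $\beta$ subpaths, each with fewer edges and with length at most $\omega/\beta$. By induction, the endpoints of each subpath have $\phi\le\omega$. The same holds for each marked edge. There are at most $2\beta-1$ pieces, and $(2\beta-1)k+1\le s$, so (4) proves the claim.

By Step 1, $\rho(v,z)\ge\phi(v,z)/\beta\ge\beta^{-10k-1}$. Define $f(y)=\min\{1,\rho(v,y)/\rho(v,z)\}$. Then $f(v)=0$, $f(z)=1$ and
$$|f(y)-f(y')|\le\beta^{\,10k+1-g(\{y,y'\})/\delta}.$$
Taking logarithms and using $\beta\ge\sqrt s$ gives (1). ∎

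## C Proof of Theorems 3.1 and 3.2

*Proof of Theorem 3.2.* If $\delta_s=0$, then Lemma A.3 gives $h([K])=0$, and the result is immediate. If $s<5k^4$, the same lemma gives $\delta_{5k^4}\le13k^8\delta_s=\delta$, and replacing $s$ by $5k^4$ with this $\delta$ only strengthens the conclusions. It is therefore enough to prove the conclusions for $s\ge5k^4$ and any positive $\delta\ge\delta_s$.

Starting from $V=[K]$, we split $V$ using Lemma 3.3 and recurse on every part with at least two blocks. The lemma is always applied to the original entries, so no error passes from one level to the next.

In case (a), use the given partition. Choose one representative from each part, and let each $B^{(0)}_\gamma$ be the entry between the corresponding representatives. All deviations are at most $2k\delta$.

In case (b), let $\pi_V$ be $\pi$ conditioned on $V$. Replacing $f$ by $1-f$ if necessary, assume that $\pi_V\{f\ge1/2\}\ge1/2$. Let $\mu$ be the sum of $\pi_V$ and the uniform distribution on $V$. Choose $\theta\ge0$ to maximize $\mu\{f\le\theta\}-4\theta$. This expression is positive at $0$ and nonpositive for $\theta\ge1/2$, so $\theta<1/2$. By maximality,
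$$\mu\{\theta<f\le\theta+u\}\le4u\qquad\text{for all }u>0.\tag{5}$$

Split $V$ into the nonempty sets $L=\{f\le\theta\}$ and $R=\{f>\theta\}$, and give the resulting class $\gamma$ the parameter $B^{(0)}_\gamma=a$. For $x\in L$ and $y\in R$ we have $f(y)-f(x)\ge f(y)-\theta$. Also $\pi_V(R)\ge1/2$, and every block has $\mu$-mass at least $1/K$. Hence (5) gives
$$\mathbb P_\gamma\big(f(y)-f(x)\le u\big)\le8u,\qquad\min_{x\in L,\,y\in R}\big(f(y)-f(x)\big)\ge\frac1{4K}.$$

By (1), a deviation greater than $(12k+2t)\delta$ requires $f(y)-f(x)<s^{-t-1}$. This has probability at most $8s^{-t-1}\le s^{-t}$. The largest deviation is at most $(10k+1+2\log_s(4K))\delta\le(12k+2\log_sK)\delta$. Finally, integrating the tail bound shows that the root mean square deviation is at most $(12k+2\sqrt2/\ln s)\delta\le13k\delta$. ∎

*Proof of Theorem 3.1.* The upper bound is Theorem 3.2 with $s=k+2$.

For the lower bound, assume $\delta_{k+2}>0$, choose $S$ attaining it, and let $\pi$ tend to the uniform distribution on $S$. Every hierarchy on $[K]$ has a class $\gamma$ containing two pairs $e,e'\subseteq S$ with $d(B_e,B_{e'})\ge\delta_{k+2}$. This class contains at most $(k+2)^2/4$ pairs from $S$, so $e$ and $e'$ each have limiting probability at least $4/(k+2)^2$. For every $a$,
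$$d(B_e,a)^2+d(B_{e'},a)^2\ge\delta_{k+2}^2/2 .$$
There are finitely many hierarchies, so $\liminf\sigma(\pi)^2\ge2\delta_{k+2}^2/(k+2)^2$. ∎

## D Proof of Theorem 3.4

*Proof of (i).* Put $\delta=c_{k,s}\delta_s$. As in Appendix C, we may assume that $s\ge5k^4$, $\delta>0$ and $\delta\ge\delta_s$. We recurse as before, but in case (b) we use region growing (Leighton and Rao, 1999). Set
$$\xi=\frac{\epsilon}{\log_2K},\qquad J=\Big\lceil\frac{\log_2K}{\xi}\Big\rceil+1\le\frac{2(\log_2K)^2}{\epsilon}.$$

Replacing $f$ by $1-f$ if necessary, assume that $|\{f<1/2\}|\le|V|/2$. Let $n_j=|\{f<j/(2J)\}|$. We have $n_1\ge1$, $n_J\le K$ and $(1+\xi)^{J-1}\ge2^{\xi(J-1)}\ge K$. So $n_{j+1}\le(1+\xi)n_j$ for some $j$ with $1\le j<J$. Recurse on the nonempty sets
$$L=\{f<j/(2J)\},\qquad R=\{f\ge(j+1)/(2J)\},$$
and discard the other blocks of $V$, which number at most $\xi|L|$.

Charge $\xi$ to each block of $L$. Since $|L|\le|V|/2$, a block is charged at most $\log_2K$ times during the recursion. At most $\epsilon K$ blocks are therefore discarded in total.

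By (1), every entry between $L$ and $R$ lies within $(10k+1+2\log_s(2J))\delta\le(12k+4\Lambda)\delta$ of $a$. Classes from case (a) have diameter at most $2k\delta$. So every class has diameter at most $(24k+8\Lambda)\delta$. ∎

*Proof of (ii).* We use the matrices (2), which satisfy $\delta_s\le\delta$. Take any $S$ with $|S|\ge(1-\epsilon)K$ and any hierarchy on $S$. Choose a lowest node with more than $|S|/2$ leaves, and let $L$ be the leaf set of its largest child. Then $|L|\ge K/(4k)$ and $|S\setminus L|\ge K/4$.

For $z\in S\setminus L$, all pairs $\{z,y\}$ with $y\in L$ belong to one class. The diameter of that class is at least $\delta\log_s\kappa(z)$, where
$$\kappa(z)=\frac{\max_{y\in L}\rho(z,y)}{\min_{y\in L}\rho(z,y)} .$$

First let $\rho(x,y)=|x-y|$. Some $z\in S\setminus L$ and $y\in L$ are consecutive in $S$, so $\rho(z,y)\le\epsilon K+1\le3\epsilon K$. Some point of $L$ is at distance at least $|L|/2$ from $z$. Hence
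$$h_\epsilon\ge\delta\log_s\frac1{24k\epsilon}.\tag{6}$$

Next identify $[K]$ with a subset of $\{0,1\}^D$, where $D=\lceil\log_2K\rceil$, and let $\rho$ be the Hamming metric. Both $L$ and $S\setminus L$ have density at least $1/(8k)$ in the cube. By the bounded differences inequality (McDiarmid, 1989), a $1$-Lipschitz function $\varphi$ on the uniform cube satisfies $\mathbb P(\varphi-\mathbb E\varphi\ge t)\le e^{-2t^2/D}$. Take $t=\sqrt{D\ln(8k)/2}$. Each of the two sets then contains a point with $\varphi\le\mathbb E\varphi+t$ and a point with $\varphi\ge\mathbb E\varphi-t$.

Applied to $\varphi=\rho(\cdot,L)$, this gives $\mathbb E\varphi\le t$, and then a point $z\in S\setminus L$ with $\rho(z,L)\le2t$. Applied to $\varphi=\rho(z,\cdot)$, it gives a point of $L$ at distance at least $D/2-t$ from $z$. Therefore
$$\kappa(z)\ge\max\Big\{1,\ \frac D{4t}-\frac12\Big\}\ge\frac D{6t},\qquad\text{and so}\qquad h_\epsilon\ge\frac\delta2\log_s\frac{\log_2K}{18\ln(8k)} .\tag{7}$$

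The larger of the bounds (6) and (7) is at least their average with weights $1/3$ and $2/3$, which equals
$$\frac\delta3\Big(\Lambda-\log_s\big(432k\ln(8k)\big)\Big).$$
Since $432k\ln(8k)\le(k+2)^6\le s^6$, this is at least $(\Lambda/3-2)\delta$. ∎

## E Proof of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* Put $N=(Mk^2)^{k^2}$, so that $s=k^2N$. For $2\le j\le k$, compare ordered $j$-tuples of distinct blocks by the largest distance between corresponding entries of $B$. Let $\mathcal F_j$ be a maximal family of tuples at pairwise distance greater than $2\eta$.

A library of at most $M$ motifs has at most $Mk^2$ values, so it produces at most $N$ fitted arrays on $j$-tuples. If $|\mathcal F_j|>N$, fit the union of $N+1$ of its tuples, which has at most $s$ blocks. Two of these tuples receive the same array and are thus within $2\eta$, a contradiction.

The tuples in all the families $\mathcal F_j$ therefore involve at most $s$ blocks. Fix a library that $\eta$-fits this set. By maximality of the families, it $3\eta$-fits every set of at most $k$ blocks.

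We have $s\ge5k^4$ and $\delta_s\le2\eta$. Run the construction of Appendix C with $\delta=2\eta$. At each node, choose one representative block per child so that the entry between any two representatives is within $13k\delta$ of the parameter of their class. In case (a), use the representatives already chosen. In case (b) there is a single class, and the root mean square bound supplies a suitable pair.

Now replace each node by a labeled hierarchy that $3\eta$-fits its representatives, attaching the original subtrees at the leaves. Each new class is a union of old classes, and its parameter is within $13k\delta+3\eta$ of each of their parameters. Its root mean square deviation is at most $26k\delta+3\eta\le54k\eta$. ∎

*Proof of Corollary 3.6.* By Hoeffding's inequality and a union bound, $\max_e|\widehat B_e-B_e|\le u$ with probability at least $1-\alpha$. On this event, $|\widehat h(S)-h(S)|\le2u$ for every $S$. If $h([K])\le\eta$, then $h(S)\le\eta$ for every $S$, and the test does not reject. If $\sigma(\pi)>169k^9(\eta+4u)$, then Theorem 3.1 gives a set $S$ of at most $k+2$ blocks with $h(S)>\eta+4u$, and the test rejects. ∎
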